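# Wasserstein Limit Laws for Empirical Measure Convergence on Invariant Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the behavior of the one-sample and pairwise Wasserstein statistics for a scalar observable of quasi-periodic motion on a torus of dimension $d\ge2$. For random frequencies and every Morse observable, both distances have exact order $n^{-(d+1)/(2d)}$ in probability. Under a non-resonance condition, which we verify for generic observables and for sums of sinusoids with arbitrary nonzero amplitudes, the rescaled distances converge jointly to explicit functionals of a random lattice. Given the frequency, the limits have tail index $2d/(d+1)$ and hence infinite variance. For generic observables, two randomly started trajectories on one torus are asymptotically equidistant from the invariant measure.

## 1. Introduction

One way to check that a simulation has reached equilibrium is to compare the empirical distributions of an observable along different runs. Yordanov and Hristov [1] use the statistics $\sqrt n\,W_1(\hat\mu_n,\mu)$ and $\sqrt n\,W_1(\hat\mu_n^{(i)},\hat\mu_n^{(j)})$ for this purpose. They take critical values from a Gaussian limit and apply the pairwise test to the double pendulum. In a Hamiltonian system, however, invariant tori can fill a set of positive measure. Motion on a typical such torus is ergodic but does not mix. What is the size of the two statistics there, and what replaces the Gaussian limit?

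For an observable $h$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, we have
$$
W_1(\hat\mu_n,\mu)=\int_{\mathbb R}|\hat F_n(u)-F(u)|\,du ,
$$
and $n(\hat F_n-F)(u)$ is the discrepancy of the orbit in the set $\{h\le u\}$. The question therefore concerns all sublevel sets at once. These are usually not convex, and they become singular at the critical values of $h$.

The Gaussian theory for weakly dependent sequences is developed in [2], and slower, non-Gaussian behavior for intermittent maps is found in [3]. For translations, the Wasserstein distance on the torus itself is studied in [4, 5]. Its best possible order is $n^{-1/d}$, which cannot show that the statistics of [1] tend to zero. The closest work is that of Dolgopyat and Fayad [6]. They prove that the discrepancy of a random translation in a randomly dilated strictly convex body, divided by $n^{(d-1)/(2d)}$, has a limit law. They treat analytic bodies, analytic families of them, and generic smooth ones. Our exponent is the one their theorem suggests. We also take from them the reduction to resonant frequencies, the passage to random lattices, and the idea of proving independence of phases, with the symmetric case treated separately. Their pointwise Fourier bounds need nonvanishing curvature, however, and the law of the discrepancy in one set does not determine the law of $W_1$.

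Our first result is that both distances have exact order $n^{-(d+1)/(2d)}$ for every Morse observable, even when the observable varies from torus to torus (Theorem 5). For two degrees of freedom the rate is $n^{-3/4}$. Our second result is the joint limit law of all one-sample and pairwise distances (Theorem 8). Our third result describes two features of this law that have no Gaussian counterpart: it has a power tail, and generically the one-sample distance forgets the starting point (Propositions 9 and 10).

Section 2.1 isolates the resonant frequencies, Section 2.2 proves the rate, and Section 2.3 derives the limit law. Section 3 verifies the non-resonance condition in two settings, and Section 4 concludes.

## 2. Main Results

### 2.1 Quasi-Periodic Trajectories and Resonant Frequencies

Throughout, $d\ge2$, $N=n^{1/d}$, $\beta=(d+1)/2$ and $e(s)=e^{2\pi \mathrm i s}$. A smooth function is *Morse* if all its critical points are nondegenerate.

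**Definition 1 (Trajectories on a random torus).** Let $U\subset\mathbb R^d$ be open. Let $(\omega,y)\mapsto h_\omega(y)$ be a real $C^\infty$ function on $U\times\mathbb T^d$ such that each $h_\omega$ is Morse. Let $(\omega,x_1,\dots,x_M)$ have a density on $U\times(\mathbb T^d)^M$, and set
$$
X_t^{(i)}=h_\omega(x_i+t\omega),\qquad \hat\mu_n^{(i)}=\frac1n\sum_{t=1}^n\delta_{X_t^{(i)}} .
$$
The invariant measure $\mu$, with distribution function $F$, is the image of Lebesgue measure under $h_\omega$. With the convention $\hat\mu_n^{(0)}=\mu$, define
$$
G_n^{(i)}=N^\beta(\hat F_n^{(i)}-F),\qquad 
S_{ij,n}=n^{\frac{d+1}{2d}}\,W_1(\hat\mu_n^{(i)},\hat\mu_n^{(j)})=\|G_n^{(i)}-G_n^{(j)}\|_1
$$
for $0\le i<j\le M$. The case $i=0$ is the one-sample statistic.

**Remark 1 (Hamiltonian systems).** In an integrable system with a nondegenerate frequency map, sampled at a fixed time step, the frequency $\omega$ and the angle $y$ are local coordinates. A smooth observable then has the form $h_\omega(y)$, so the dependence on $\omega$ is needed. By Pöschel's theorem [7], the KAM tori of a small analytic perturbation of an analytic such system also form part of a smooth family. Definition 1 covers them, wherever the observable is Morse, because the density may be carried by a Cantor set of frequencies.

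In the *uniform model* on a closed axis-parallel cube $Q\subset U$, the variables $\omega\in Q$ and $x_1,\dots,x_M$ are independent and uniform. By absolute continuity, a statement of the form $\lim_{A\to\infty}\limsup_n\mathbb P(E_{n,A})=0$ need only be proved in the uniform model on some cube around each point of $U$. Constants $c,C>0$ may depend on $h$ and $Q$.

For $k\in\mathbb Z^d\setminus\{0\}$ put
$$
c_k(u)=\int_{\{h_\omega\le u\}}e(-k\cdot y)\,dy,\qquad b_k(\omega)=\int_{\mathbb R}|c_k(u)|^2du .
$$
The functions $c_k$ and $G_n^{(i)}$ vanish outside the range of $h_\omega$. For such functions $\|\cdot\|_1\le C\|\cdot\|_2$.

**Lemma 1 (Averaged Fourier decay).** *In the uniform model, for every $R\ge1$ and every measurable 1-periodic $f\ge0$,*
$$
\mathbb E\sum_{R\le|k|<2R}b_k(\omega)f(k\cdot\omega)\le \frac CR\int_0^1f .
$$

*Proof.* We first bound the $b_k$, then their variation in $\omega$, and then combine the two bounds.

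*Step 1.* This is the classical argument for sets of finite perimeter. Parseval's identity, integrated in $u$, gives
$$
\sum_k b_k|e(k\cdot s)-1|^2=\int|h_\omega(y+s)-h_\omega(y)|\,dy\le C|s| .
$$
Average over $s\sim\mathcal N(0,R^{-2}I_d)$. The mean of $|e(k\cdot s)-1|^2$ is at least 1 for $|k|\ge R$, so
$$
\sum_{|k|\ge R}b_k\le C/R. \tag{2.1}
$$

*Step 2.* Let $\nu_u$ be surface measure on $\{h_\omega=u\}$ divided by $|\nabla h_\omega|$, and let $\dot h=\partial h_\omega/\partial\omega_l$. By the coarea formula, $\partial c_k/\partial\omega_l=-\widehat{\dot h\nu_u}(k)$ as distributions in $u$. Take $\rho=c/R$, with $c$ so small that the uniform distribution on the ball $B(0,\rho)$ has Fourier coefficients at least $1/2$ for $|k|<2R$. Convolving with it and using Parseval's identity gives
$$
\sum_{|k|<2R}\int|\widehat{\dot h\nu_u}(k)|^2du\le C\rho^{-2d}\int_{\mathbb T^d}V(y)\,dy,\qquad V(y)=\int\nu_u(B(y,\rho))^2du. \tag{2.2}
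$$
Here $u\mapsto\nu_u(B(y,\rho))$ is the density of the image under $h_\omega$ of Lebesgue measure on the ball.

Let $C_1=2\sup\|D_y^2h_\omega\|$. If $|\nabla h_\omega(y)|\ge C_1\rho$, then one directional derivative is at least $|\nabla h_\omega(y)|/2$ on the whole ball. The density is then at most $C\rho^{d-1}/|\nabla h_\omega(y)|$, and $V(y)\le C\rho^{2d-1}/|\nabla h_\omega(y)|$.

The remaining points $y$ lie within $C\rho$ of a critical point. The image of the unit ball under a nondegenerate quadratic form has a square-integrable density. Indeed, it is dominated by a multiple of the image of a Gaussian measure, whose characteristic function is $O(|t|^{-d/2})$. The Morse lemma and scaling therefore give $V(y)\le C\rho^{2d-2}$ at these points.

These bounds are uniform on the compact cube $Q$, as is the bound $\int|\nabla h_\omega|^{-1}dy\le C$, which uses $d\ge2$. Hence (2.2) is at most $C(\rho^{-1}+\rho^{d-2})\le CR$. It follows that $\omega\mapsto(c_k)_{R\le|k|<2R}$ is Lipschitz into $\ell^2(L^2)$ with constant $C\sqrt R$. By (2.1) and the Cauchy–Schwarz inequality, the $b_k$ are Lipschitz and
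$$
\sum_{R\le|k|<2R}|\nabla b_k(\omega)|\le C\quad\text{a.e.} \tag{2.3}
$$

*Step 3.* Given $k$ in the shell, choose $l$ with $|k_l|\ge R/\sqrt d$. Cut each segment of $Q$ in direction $l$ into intervals $I$ of length between $c/R$ and $1/(2R)$. On each of them,
$$
\int_If(k\cdot\omega)\,d\omega_l\le \frac CR\int_0^1f,\qquad \sup_Ib_k\le \int_I(CRb_k+|\nabla b_k|)\,d\omega_l .
$$
Thus $\mathbb E[b_kf(k\cdot\omega)]\le C\,\mathbb E[b_k+R^{-1}|\nabla b_k|]\int_0^1f$. Sum over $k$ and use (2.1) and (2.3). ∎

Let $z_k\in[-n/2,n/2)$ satisfy $z_k/n\equiv k\cdot\omega \pmod 1$, and put
$$
K_n(z)=\frac1n\sum_{t=1}^ne(tz/n),\qquad K(z)=\int_0^1e(sz)\,ds .
$$
Then $K_n\to K$ locally uniformly, and in $L^2(dx_i\,du)$
$$
G_n^{(i)}(u)=N^\beta\sum_{k\ne0}c_k(u)\,e(k\cdot x_i)\,K_n(z_k).
$$
Let $G^{(i)}_{n,A}$ be the part of this sum for which $(k/N,z_k)$ lies in
$$
\Omega_A=\{(\xi,z)\in\mathbb R^d\times\mathbb R:\ A^{-1}\le|\xi|\le A,\ |z|\le A^2\}.
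$$

**Lemma 2 (Reduction to resonances).** *The sequence $\|G_n^{(i)}\|_2$ is tight, and for every $\varepsilon>0$,*
$$
\lim_{A\to\infty}\limsup_n\mathbb P\bigl(\|G_n^{(i)}-G^{(i)}_{n,A}\|_2>\varepsilon\bigr)=0 .
$$

*Proof.* Work in the uniform model, and let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$. The function $f_n(s)=|K_n(ns)|^2$ is at most $(2n\langle s\rangle)^{-2}$, so over one period
$$
\int f_n=\frac1n,\qquad \int_{\langle s\rangle\ge\delta}f_n\le\frac1{n^2\delta}.
$$
After averaging in $x_i$, the frequency $k$ contributes $nNb_kf_n(k\cdot\omega)$ to the squared $L^2$ norm. Applying Lemma 1 on dyadic shells bounds the expected contributions as follows:

- all frequencies with $|k|\ge N/A$ contribute at most $CA$;
- those with $|k|>AN$ contribute at most $C/A$;
- those with $|k|\ge N/A$ and $|z_k|>A^2$ contribute at most $C/A$.

For each dyadic $R<N/A$, put $\delta_R=R^{-d}(R/N)^{1/2}$. The probability that $\langle k\cdot\omega\rangle<\delta_R$ for some such $R$ and some $R\le|k|<2R$ is at most $C\sum_RR^d\delta_R\le CA^{-1/2}$. Off this event, the expected contribution of $|k|<N/A$ is at most
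$$
C\sum_R\frac{nN}{Rn^2\delta_R}=C\sum_R(R/N)^{d-3/2}\le CA^{-1/2}.
$$
Markov's inequality gives both claims. ∎

### 2.2 Exact Rate of Convergence

For $n>2A^2$, the terms of $G^{(i)}_{n,A}$ are indexed by the points in $\Omega_A$ of the unimodular lattice
$$
\Lambda_n=\{(k/N,\ n(k\cdot\omega+l)):k\in\mathbb Z^d,\ l\in\mathbb Z\}.
$$
Each starting point defines a character $\chi_n^{(i)}(\xi,z)=e(N\xi\cdot x_i)$ of this lattice.

Let $\Lambda$ be a Haar-distributed unimodular lattice in $\mathbb R^{d+1}$, independent of $\omega$. Given $(\omega,\Lambda)$, let $\chi^{(1)},\dots,\chi^{(M)}$ be independent uniform characters of $\Lambda$. Set $\chi^{(0)}_n=\chi^{(0)}=0$. Let $g_n$ and $g$ be the matrices of the reduced bases of $\Lambda_n$ and $\Lambda$ defined in [6, Section 2.1]. We use them to identify both lattices with $\mathbb Z^{d+1}$. The matrix $\Xi$ formed by the first $d$ rows of $g$ has a density, and so does the last row.

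**Lemma 3 (Joint equidistribution).** *The vector $(\omega,g_n,\chi_n^{(1)},\dots,\chi_n^{(M)})$ converges in distribution to $(\omega,g,\chi^{(1)},\dots,\chi^{(M)})$.*

*Proof.* For $\omega$ uniform on the unit cube, the convergence $(\omega,g_n)\Rightarrow(\omega,g)$ is [6, Proposition 4.3], a case of [8, Theorem 5.8]. It extends to every density by periodicity and $L^1$ approximation.

Let $\varphi$ be bounded and continuous, and let $m_1,\dots,m_M\in\mathbb Z^{d+1}$ be not all zero. In $\mathbb E[\varphi(\omega,g_n)\prod_i\chi_n^{(i)}(g_nm_i)]$, integration over the $x_i$ produces a Fourier coefficient of their conditional density. Its frequency tends to infinity in probability, because $\Xi m\neq0$ almost surely for $m\ne0$. The expectation tends to zero by the Riemann–Lebesgue lemma and dominated convergence. ∎

Since $\chi_n^{(i)}$ determines $x_i$, all our statistics are functions of this vector. By Skorokhod's theorem we may assume that it converges almost surely, and we then write $\omega_n$ for its first entry. For $v=gm=(\xi,z)\in\Lambda$, we write $v_n=g_nm=(\xi_n,z_n)$ and $k_n=N\xi_n\in\mathbb Z^d$. Almost surely $\Lambda$ misses $\partial\Omega_A$, so for large $n$ the points of $\Lambda_n\cap\Omega_A$ are exactly the $v_n$ with $v\in\Lambda\cap\Omega_A$.

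For a smooth function $h$ and $\xi\neq0$, let
$$
P(\xi,u)=\{p\in\mathbb T^d:\ h(p)=u,\ \ \xi=\tau_p\nabla h(p)\text{ for some }\tau_p\in\mathbb R\}.
$$
At such a point, restrict $D^2h(p)/|\nabla h(p)|$ to the tangent space of the level set. Let $\kappa_p$ be the determinant of this form and $\operatorname{sig}_p$ its signature.

Call $(\xi,u)$ *regular* if $u$ is a regular value of $h$ and $\kappa_p\ne0$ for all $p\in P(\xi,u)$. The last condition says that $(\xi,u)$ is a regular value of $(p,\tau)\mapsto(\tau\nabla h(p),h(p))$. By Sard's theorem almost every pair is regular. By compactness and the implicit function theorem, regularity is an open condition in $(h,\xi,u)$, and $P$ consists locally of finitely many smooth branches. Each $\tau_p(\xi,u)$ is homogeneous of degree one in $\xi$. Put
$$
a_p(\xi)=\frac{e\bigl(\operatorname{sgn}(\tau_p)(\operatorname{sig}_p+2)/8\bigr)}{2\pi\,|\xi|^{\beta}\,|\kappa_p|^{1/2}} .
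$$

**Lemma 4 (Oscillation across levels).** *Let $\omega_n\to\omega$ and $\xi_n=k_n/N\to\xi$. Suppose that $(\xi,u)$ is regular for $h_\omega$ for all $u$ in a compact interval $I$. Let $p_n(u)$ be the branch for $(h_{\omega_n},\xi_n)$ that converges to the branch $p(u)$, lifted to $\mathbb R^d$.*

*(a) Uniformly on $I$, the Fourier coefficients for $h_{\omega_n}$ satisfy*
$$
N^\beta c_{k_n}(u)=\sum_{p\in P(\xi,u)}a_p(\xi)\,e(-k_n\cdot p_n(u))+o(1).
$$

*(b) The derivative of $\xi_n\cdot p_n(u)$ converges to $\tau_p(\xi,u)$ in $C^1(I)$.*

*(c) If $\Phi_n$ is real and $\Phi_n'$ converges in $C^1(I)$ to a function that is nonzero almost everywhere, then $\int_I\psi\,e(N\Phi_n)\,du\to0$ for every continuous $\psi$.*

*Proof.* The divergence theorem gives
$$
c_k(u)=\frac{\mathrm i}{2\pi|k|^2}\int_{\{h=u\}}\frac{k\cdot\nabla h}{|\nabla h|}\,e(-k\cdot y)\,d\sigma(y).
$$
The stationary points of $-k\cdot y$ on the level set are the points of $P(k,u)$. The Hessian at $p$ is $\operatorname{sgn}(\tau_p)|k|$ times the form defining $\kappa_p$. Part (a) is thus the leading term of the stationary phase expansion, which is locally uniform in parameters [9, Theorem 7.7.6].

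Differentiating $h(p(u))=u$ gives $\xi\cdot p'(u)=\tau_p$, and (b) follows from smooth dependence on parameters. For (c), approximate $\psi$ in $L^1$ by a smooth function supported away from the zeros of the limit, and integrate by parts. ∎

**Theorem 5 (Exact order of the Wasserstein distances).** *In the setting of Definition 1, for all $0\le i<j\le M$,*
$$
\lim_{A\to\infty}\liminf_{n\to\infty}\mathbb P\bigl(A^{-1}\le S_{ij,n}\le A\bigr)=1 .
$$

*Proof.* The upper bound follows from Lemma 2. For the lower bound, we test against one oscillating function on levels near the maximum.

Fix $\omega_0$, and let $J$ be the number of global maximizers of $h_{\omega_0}$. Choose a compact interval $I$ just below the maximum, and work in the uniform model on a sufficiently small cube $Q$ around $\omega_0$. For $\omega\in Q$ and $u\in I$, the level set consists of $J$ small closed convex hypersurfaces, on which $D^2h_\omega$ is negative definite. Hence every $(\xi,u)$ is regular. Exactly $J$ branches $p^1,\dots,p^J$ have $\tau_p>0$, and their coefficients $a_p$ have a common argument. For some constant $L$, all the numbers $|\tau_p|/|\xi|$ and $|\xi|^\beta|a_p|$ lie in $[L^{-1},L]$.

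Let $v=(\xi,z)$ be the first basis vector of $\Lambda$, and fix an integer $r\ge1$. Integrate $G_{n,A}^{(j)}-G_{n,A}^{(i)}$ over $I$ against $e(rk_n\cdot p_n^1)$. By Lemma 4, a lattice point $v'=(\xi',z')$ contributes $o(1)$ provided that
$$
\tau_{p'}(\xi',u)\ne r\tau_{p^1}(\xi,u)\quad\text{for all branches }p'\text{ and a.e. }u\in I .
$$
If $v'$ is not a multiple of $v$, this holds almost surely by Fubini's theorem, since $(\xi,\xi')$ has a density and $\tau_{p'}$ is nonzero and homogeneous. It also holds if $v'=sv$ with $|s|>L^2r$. Letting $A\to\infty$ and using Lemma 2, we obtain
$$
S_{ij,n}\ge\Bigl|\sum_{0<|s|\le L^2r}\Gamma_{r,s,n}\,\bigl(\chi_n^{(j)}(sv_n)-\chi_n^{(i)}(sv_n)\bigr)\Bigr|-o_{\mathbb P}(1), \tag{2.4}
$$
where $\Gamma_{r,s,n}=K_n(sz_n)\int_IN^\beta c_{sk_n}\,e(rk_n\cdot p_n^1)\,du$ depends only on $\omega_n$.

In $\Gamma_{r,r,n}$, the branches with $\tau_p<0$ are negligible by Lemma 4. Therefore $|\Gamma_{r,r,n}|=|K(rz)|\,r^{-\beta}|\lambda_n(r)|+o(1)$, where
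$$
\lambda_n(r)=\sum_{l=1}^J\int_I|a_{p^l}(\xi)|\;e\bigl(rk_n\cdot(p_n^1-p_n^l)\bigr)\,du .
$$
The number $\lambda=\lambda_n(0)$ is positive and does not depend on $n$. Fix an integer $R\ge2JL^2$. The Fejér kernel is nonnegative, so keeping only the term $l=1$ gives
$$
\sum_{|r|<R}\Bigl(1-\frac{|r|}R\Bigr)\lambda_n(r)\ge R\int_I|a_{p^1}|\,du\ge2\lambda .
$$
Hence $\max_{0<r<R}|\lambda_n(r)|\ge\lambda/R$. Since $K(rz)\ne0$ almost surely, we conclude that $\liminf_n\max_{0<r<R}|\Gamma_{r,r,n}|>0$ almost surely.

Use (2.4) with the maximizing $r$, and condition on $\omega_n$ and $\chi_n^{(i)}$. The sum is then a trigonometric polynomial of degree at most $L^2R$ in $\chi^{(j)}_n(v_n)$, which is uniform on the circle once $k_n\neq0$. Polynomials of this degree whose largest coefficient has modulus one form a compact set, and each has finitely many zeros. The measure of the set where such a polynomial has modulus at most $\varepsilon$ therefore tends to zero with $\varepsilon$, uniformly in the polynomial. This proves the lower bound. ∎

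**Remark 2 (Consequence for the test).** On a torus, the statistics of [1] equal $n^{-1/(2d)}S_{ij,n}$. A test with critical values $q_n$ has null rejection probability tending to $0$ if $n^{1/(2d)}q_n\to\infty$ in probability, and to $1$ if $n^{1/(2d)}q_n\to0$ in probability. In particular, critical values with a positive limit give asymptotic size zero.

### 2.3 One-Sample and Pairwise Limit Laws

By Lemma 4, each tangency point $p$ produces an oscillation in $u$ with local frequency $N\tau_p$. The following condition makes these oscillations independent.

**Definition 2 (Non-resonance).** A smooth function $h$ is *non-resonant* if, for almost every $(\xi,u)$, the matrices $D_\xi^2\tau_p(\xi,u)$, $p\in P(\xi,u)$, are linearly independent over $\mathbb Q$. An even function satisfies $\tau_{-p}=-\tau_p$, and we call it *evenly non-resonant* if the independence holds for the points with $\tau_p>0$.

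In this subsection we assume one of the following.

- **(A)** Almost surely $h_\omega$ is non-resonant. We put $P^*=P$.
- **(B)** Every $h_\omega$ is even, and almost surely $h_\omega$ is evenly non-resonant. We put $P^*=\{p\in P:\tau_p>0\}$.

**Definition 3 (The limit variables).** Let $\Lambda^+$ contain one vector from each pair $\pm v$ of primitive vectors of $\Lambda$. Given $\omega$, $\Lambda$, the characters and $u$, attach independent uniform unit complex numbers $\eta_{v,p}$ to all $v=(\xi,z)\in\Lambda^+$ and $p\in P^*(\xi,u)$. In case (B), set $\eta_{v,-p}=\overline{\eta_{v,p}}$. Define
$$
Y_v^{(i)}(u)=\sum_{r\in\mathbb Z\setminus\{0\}}\chi^{(i)}(rv)K(rz)\sum_{p\in P(\xi,u)}a_p(r\xi)\,\eta_{v,p}^{\,r},\qquad G^{(i)}=\sum_{v\in\Lambda^+}Y_v^{(i)},
$$
and
$$
Z_{ij}=\int_{\mathbb R}\mathbb E_\eta\bigl|G^{(i)}(u)-G^{(j)}(u)\bigr|\,du .
$$
Here $\mathbb E_\eta$ averages only over the $\eta_{v,p}$, so $Z_{ij}$ is a function of $\omega$, $\Lambda$ and the characters.

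Norms of these series are taken with respect to $du\otimes\mathbb P_\eta$. Let $G_A^{(i)}$ retain only the terms with $rv\in\Omega_A$. We use the mean value formulas of Siegel [10] and Rogers [11]. For even measurable $f\ge0$ and $d+1\ge3$, they state that
$$
\mathbb E\sum_{v\in\Lambda^+}f(v)=\frac{\int f}{2\zeta(d+1)},\qquad 
\mathbb E\sum_{v\ne v'\in\Lambda^+}f(v)f(v')=\Bigl(\frac{\int f}{2\zeta(d+1)}\Bigr)^2. \tag{2.5}
$$
Put $\gamma=d/\beta=2d/(d+1)$, so that $1<\gamma<2$.

**Lemma 6 (Convergence of the series).** *Almost surely, the series $G^{(i)}$ converges in $L^2$, and $\|G^{(i)}-G^{(i)}_A\|_2\to0$ as $A\to\infty$.*

*Proof.* Fix $\omega$ and let $\mathcal B(\xi)=\int\sum_p|a_p(\xi)|^2du$, which is homogeneous of degree $-2\beta$. The Gauss map of a level set has Jacobian $|\kappa_p|$. The area and coarea formulas thus give
$$
\int_{S^{d-1}}\mathcal B\le C\int\operatorname{area}\{h_\omega=u\}\,du=C\int|\nabla h_\omega|<\infty .
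$$
For fixed $r\ne0$, the variables $\eta_{v,p}^r$, $p\in P$, are orthonormal in both cases. Since $\beta>1$, the triangle inequality in $r$ bounds the $L^1$ and $L^2$ norms of $Y_v^{(i)}-Y_v^{(j)}$, and of any subsum in $r$, by
$$
H(v)=C\,\mathcal B(\xi)^{1/2}\min(1,|z|^{-1}).
$$
Polar coordinates and $1<\gamma<2$ give
$$
\operatorname{vol}\{H>t\}\le Ct^{-\gamma},\qquad \int_{\{H\le t\}}H^2\le Ct^{2-\gamma}. \tag{2.6}
$$
By (2.5), $\sum_vH(v)^2<\infty$ almost surely. For each $u$, the terms $Y_v^{(i)}(u)$ are independent and centered under $\mathbb P_\eta$. Both claims follow from orthogonality and dominated convergence. ∎

**Lemma 7 (Independence of the frequencies).** *Almost surely, for almost every $u$, the numbers $\tau_p(\xi,u)$ with $(\xi,z)\in\Lambda^+$ and $p\in P^*(\xi,u)$ are linearly independent over $\mathbb Q$.*

*Proof.* By Fubini's theorem, we may fix $\omega$ and $u$ such that regularity and the condition of Definition 2 hold for almost every $\xi$. Locally in $\Xi$, a nontrivial relation reads
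$$
\sum_{l=1}^Jf_l(\Xi m_l)=0. \tag{2.7}
$$
Here the $m_l\in\mathbb Z^{d+1}$ are pairwise non-parallel, and each $f_l$ is a nontrivial integer combination of the branches $\tau_p(\cdot,u)$, $p\in P^*$. Countably many such local relations cover all cases, so it suffices to show that each holds only on a null set.

At almost every zero of a smooth function, all its derivatives vanish. Choose vectors $w_0,\dots,w_J$ with $w_l\cdot m_1=1$ for all $l$ and $w_l\cdot m_l=0$ for $l\ge2$. Differentiate (2.7) in the directions $y_0w_0^\top,\dots,y_Jw_J^\top$, where $y_l\in\mathbb R^d$ is arbitrary. Every term but the first disappears. Hence $D^{J+1}f_1(\Xi m_1)=0$ at almost every solution $\Xi$.

Euler's identity $D^{r+1}f_1(\xi)[\xi,\cdot]=(1-r)D^rf_1(\xi)$, applied for $r=J,\dots,2$, then gives $D^2f_1(\Xi m_1)=0$. By non-resonance, this holds only on a null set. ∎

**Theorem 8 (Joint asymptotic distribution).** *Under (A) or (B),*
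$$
\Bigl(n^{\frac{d+1}{2d}}\,W_1(\hat\mu_n^{(i)},\hat\mu_n^{(j)})\Bigr)_{0\le i<j\le M}\ \xrightarrow{\ D\ }\ (Z_{ij})_{0\le i<j\le M}.
$$

*Proof.* Use the almost sure version of Lemma 3 and fix $A$. We claim that, almost surely and for all $i,j$,
$$
\int\min\bigl(|G^{(i)}_{n,A}-G^{(j)}_{n,A}|,A\bigr)du\ \to\ \int\mathbb E_\eta\min\bigl(|G^{(i)}_A-G^{(j)}_A|,A\bigr)du. \tag{2.8}
$$
Only finitely many $v=(\xi,z)\in\Lambda^+$ have a multiple in $\Omega_A$. The levels $u$ at which all the corresponding pairs $(\xi,u)$ are regular form an open set of full measure. The integrands are bounded and have a common bounded support. It therefore suffices to prove (2.8) on a compact interval $I$ in this open set.

Put $\eta_{v,p,n}(u)=e(-k_n\cdot p_n(u))$. In case (B) these numbers satisfy $\eta_{v,-p,n}=\overline{\eta_{v,p,n}}$, because $h_{\omega_n}$ is even. By Lemma 4(a), $G^{(i)}_{n,A}(u)$ equals $G_A^{(i)}(u)$ evaluated at $\eta_{v,p}=\eta_{v,p,n}(u)$, up to an error that is $o(1)$ uniformly on $I$. By Lemmas 4(b), 4(c) and 7,
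$$
\int_I\psi(u)\prod_{v}\prod_{p\in P^*}\eta_{v,p,n}(u)^{m_{v,p}}\,du\to0
$$
for continuous $\psi$ and integers $m_{v,p}$ that are not all zero. By the Stone–Weierstrass theorem, the curve $u\mapsto(u,(\eta_{v,p,n}(u))_{v,p})$ equidistributes in the product of $I$ with a finite-dimensional torus. This proves (2.8).

For any functions $D$ and $D'$ on a measure space,
$$
\Bigl|\,\|D\|_1-\int\min(|D'|,A)\Bigr|\le\frac{\|D\|_2^2}A+\|D-D'\|_1 .
$$
By Lemma 2, the left side of (2.8) thus differs from $S_{ij,n}$ by a quantity that tends to zero in probability as $n\to\infty$ and then $A\to\infty$. By Lemma 6, the right side tends to $Z_{ij}$ almost surely. The joint convergence follows. ∎

The norm of a Gaussian process has a sub-Gaussian tail. The present limit has a much heavier one.

**Proposition 9 (Power tail).** *Almost surely $0<Z_{ij}<\infty$. For almost every $\omega$ there is $c_{ij}(\omega)\in(0,\infty)$ such that*
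$$
\mathbb P(Z_{ij}>t\mid\omega)\sim c_{ij}(\omega)\,t^{-2d/(d+1)}\qquad(t\to\infty).
$$

*Proof.* Condition on $\omega$. Put $Y_v=Y_v^{(i)}-Y_v^{(j)}$ and $w(v)=\|Y_v\|_1\le H(v)$. This quantity depends only on $v$ and the character values at $v$. It is defined for almost every $v\in\mathbb R^{d+1}$, and it is homogeneous of degree $-\beta$ in $\xi$.

Let $\Delta=(\chi^{(i)}(v)-\chi^{(j)}(v))K(z)$. The coefficient of $\eta_{v,p}$ in $Y_v$ is $\Delta\,a_p(\xi)$ in case (A). In case (B) it is $2\operatorname{Re}(\Delta)\,a_p(\xi)$, since $a_{-p}(-\xi)=a_p(\xi)$. Levels just below the maximum have $P^*\neq\emptyset$, so $w(v)>0$ almost surely. Jensen's inequality gives $Z_{ij}\ge\sup_vw(v)>0$, and Lemma 6 gives $Z_{ij}<\infty$.

By (2.5), the expected number of $v\in\Lambda^+$ with $w(v)>t$ is $c_{ij}t^{-\gamma}$, where
$$
c_{ij}=\frac1{2d\,\zeta(d+1)}\int_{S^{d-1}}\int_{\mathbb R}\mathbb E\bigl[w(\theta,z)^\gamma\bigr]\,dz\,d\theta
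$$
and the expectation is over the character values. This constant is positive, and it is finite by (2.6). By (2.5) and (2.6), the expected number of pairs of distinct vectors with $H>t$ is $O(t^{-2\gamma})$. Hence
$$
\mathbb P(Z_{ij}>t)\ge c_{ij}t^{-\gamma}-O(t^{-2\gamma}).
$$

Conversely, fix $\varepsilon,\delta\in(0,1)$. If $Z_{ij}>t$, then some $w(v)$ exceeds $(1-\delta)t$, or two vectors have $H>\varepsilon t$, or $\|\sum_{H(v)\le\varepsilon t}Y_v\|_1>\delta t$. Bounding the last event by orthogonality, (2.5), (2.6) and Markov's inequality, we get
$$
\mathbb P(Z_{ij}>t)\le c_{ij}\bigl((1-\delta)t\bigr)^{-\gamma}+C(\varepsilon t)^{-2\gamma}+C\delta^{-2}\varepsilon^{2-\gamma}t^{-\gamma}.
$$
Multiply by $t^\gamma$, and let $t\to\infty$, $\varepsilon\to0$ and $\delta\to0$ in this order. ∎

In the Gaussian regime, the one-sample statistics of independent runs fluctuate independently. On a torus they generically agree to first order.

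**Proposition 10 (Equidistance from the invariant measure).** *Under (A), for $1\le i<j\le M$,*
$$
\frac{W_1(\hat\mu_n^{(i)},\mu)}{W_1(\hat\mu_n^{(j)},\mu)}\xrightarrow{\ \mathbb P\ }1 .
$$

*Proof.* In case (A), the family $(\chi^{(i)}(v)\eta_{v,p})$ has the same $\mathbb P_\eta$-law as $(\eta_{v,p})$. Thus $Z_{0i}$ does not depend on $\chi^{(i)}$, and $Z_{0i}=Z_{0j}>0$ almost surely. Apply Theorem 8 and the continuous mapping theorem. ∎

By Theorem 5, the distance between the two empirical measures is nevertheless of the same order as their common distance from $\mu$.

## 3. Examples

### 3.1 Generic Observables

Let $(\varphi_l)$ be the real trigonometric basis of $\mathbb T^d$. Choose $\delta_l>0$ with $\sum_l\delta_l\|\varphi_l\|_{C^r}<\infty$ for every $r$, and let $\varepsilon_l$ be independent and uniform on $[-1,1]$.

**Proposition 11 (Non-resonance is generic).** *For every smooth $h$, the function $f=h+\sum_l\delta_l\varepsilon_l\varphi_l$ is almost surely non-resonant. If $h$ is even and only cosines are used, then $f$ is almost surely evenly non-resonant.*

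*Proof.* By Fubini's theorem we may fix $(\xi,u)$ and work on the event that it is regular for $f$. Cover this event by countably many open sets on which the branches can be labeled. On one of them, fix integers $m_p$, $p\in P^*$, not all zero. By the implicit function theorem,
$$
\mathcal R(f)=\sum_pm_pD^2_\xi\tau_p
$$
is a $C^1$ function of $f\in C^5(\mathbb T^d)$. We show that its derivative is nonzero.

Choose $p$ with $m_p\ne0$. Let $\psi$ be a smooth function that equals $|\nabla f|$ near $p$ and vanishes near the other points of $P^*$. In the even case, take $\psi$ even. For small $s$, the function $u+(f-u)/(1+s\psi)$ has the same level set at $u$ as $f$. Passing to it replaces $\tau_p$ by $\tau_p+s\operatorname{sgn}(\tau_p)|\xi|$ and leaves the other branches in $P^*$ unchanged. Since $D^2|\xi|\ne0$ for $d\ge2$, the derivative of $\mathcal R$ is nonzero.

By density of trigonometric polynomials, some $\partial\mathcal R/\partial\varepsilon_l$ is therefore nonzero. For each $l$, the set where $\mathcal R=0$ and $\partial\mathcal R/\partial\varepsilon_l\ne0$ meets every line in direction $l$ in a countable set. Hence $\mathbb P(\mathcal R=0)=0$. A countable union over the integers $m_p$ finishes the proof. ∎

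By Fubini's theorem, adding one such series to a whole family $h_\omega$ almost surely makes it non-resonant for almost every $\omega$. For small $\delta_l$, the Morse property persists on any given compact set of frequencies.

### 3.2 Sums of Sinusoids

Linear observables of coupled harmonic oscillators, such as the angles of the linearized double pendulum, have the form
$$
h(y)=\sum_{l=1}^d\alpha_l\cos2\pi y_l .
$$
If all $\alpha_l\neq0$, this function is even and Morse. Here no amplitudes need to be excluded.

**Proposition 12 (Harmonic processes).** *For all nonzero $\alpha_1,\dots,\alpha_d$, the function $h$ is evenly non-resonant. Hence Theorem 8 applies in case (B).*

*Proof.* Suppose that a nontrivial relation holds on a set of positive measure. By analyticity, it holds on an open set on which the branches are labeled. We continue it analytically to large complex $u$.

For $p\in P(\xi,u)$, put $s=2\pi\mathrm i\,\tau_p$ and $w_l=s\alpha_l\cos2\pi p_l$. Then $w_l^2=\xi_l^2+\alpha_l^2s^2$ and $\sum_lw_l=us$. So $s$ is a root of
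$$
\prod_{\sigma\in\{\pm1\}^d}\Bigl(us-\sum_l\sigma_l\sqrt{\xi_l^2+\alpha_l^2s^2}\Bigr).
$$
This is a polynomial in $(s,\xi,u)$, even and of degree $2^d$ in $s$.

Distinct branches give distinct root functions. Indeed, if $\tau_p=\tau_{p'}$ with $p\ne p'$, then the sines of the coordinates agree, and a nonempty subsum of $\sum_l\alpha_l\cos2\pi p_l$ vanishes. This cannot hold identically, since $p(\xi,u)$ ranges over an open set.

For generic $\xi$ and large $|u|$, the roots are the $2^d$ distinct solutions $s_\sigma\sim\sigma\cdot\xi/u$ of
$$
us=\phi_\sigma(s),\qquad \phi_\sigma(s)=\sum_l\sigma_l\xi_l\sqrt{1+\alpha_l^2s^2/\xi_l^2},
$$
and $s_{-\sigma}=-s_\sigma$. The set of complex $(\xi,u)$ with $2^d$ distinct roots is the complement of an algebraic hypersurface, so it is connected. Extend the relation to all of $P$ using $\tau_{-p}=-\tau_p$, and continue it through this set. We obtain integers $m_\sigma=-m_{-\sigma}$, not all zero, such that $\sum_\sigma m_\sigma s_\sigma$ is affine in $\xi$.

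By Lagrange inversion, the coefficient of $u^{-2r-1}$ in $s_\sigma$ is the coefficient of $s^{2r}$ in $\phi_\sigma(s)^{2r+1}/(2r+1)$. This is a Laurent polynomial in $\xi$. Write $\sigma=(\sigma_1,\sigma')$ and $\xi=(\xi_1,\xi')$. For $r\ge1$, the term of lowest order in $\xi_1$ is
$$
\binom{1/2}{r}\alpha_1^{2r}\,\sigma_1\,(\sigma'\cdot\xi')^{2r}\,\xi_1^{1-2r}.
$$
An affine function has no pole, so $\sum_\sigma m_\sigma\sigma_1(\sigma'\cdot\xi')^{2r}=0$ for all $r\ge1$.

For generic $\xi'$, the numbers $(\sigma'\cdot\xi')^2$ are nonzero and distinct for distinct pairs $\pm\sigma'$. The Vandermonde determinant and $m_{-\sigma}=-m_\sigma$ now give $m_{(1,\sigma')}=m_{(-1,\sigma')}$. The same argument applies to every coordinate, so $m_\sigma$ is constant in $\sigma$. It is also odd, hence zero, which is a contradiction. ∎

## 4. Conclusion

On invariant tori, the empirical measure of a Morse observable converges at the exact rate $n^{-(d+1)/(2d)}$, which is faster than independent sampling in every dimension. For generic observables and for sums of sinusoids, the Gaussian limit is replaced by a heavy-tailed functional of a random lattice. Wasserstein tests applied to the regular orbits of a Hamiltonian system therefore need both a different normalization and a different reference law.

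Our results average over the frequency and make no claim for an individual $\omega$. The limit law, unlike the rate, is proved only under non-resonance, and we have not verified that condition for the nonlinear double pendulum at the energies simulated in [1]. It remains open whether a limit law exists for every Morse observable, and how its quantiles can be estimated from observed trajectories.
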